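# ON THE NUMBER OF DISTINCT POINTS IN STOCHASTIC APPROXIMATION FOR SMOOTH FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Let $f$ be a function of $k$ variables which is analytic near its point of minimum $\theta$ and satisfies the global conditions of 2.1. From $t$ noisy values of $f$, Fabian (1969) estimated $\theta$ with mean square error $o(t^{-1}\log^3t)$. His procedure moves at every stage to a new design of about $k\log t/\log\log t$ points. We ask at how many distinct points $f$ has to be observed altogether.

Fix $k$ and the constants of 2.1, let the errors be normal, and let $t$ be given in advance. The minimax mean square error of sequential procedures confined to $M$ distinct points then has the exact order

$$M^2\,t^{-1+k/M}\qquad\text{for}\quad(\log t\,\log\log t)^{1/2}\le M\le\log t,\tag{1}$$

and more points do not improve the order. For Fabian's speed, the number of points in one of his stages is, up to a factor $1\pm\epsilon$, necessary and sufficient for the whole experiment. If $t$ is not given in advance, $2+\epsilon$ times that number suffices. The lower bounds rest on an inequality valid for every formula which computes a gradient from function values.

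**2. The result.** The papers Fabian (1967, 1968, 1969) are cited as I, II, III. Vectors and matrices carry the Euclidean norm, $e_j$ is the $j$th unit vector, $x^{(j)}=e_j'x$, and $\iota=\sqrt{-1}$. We put

$$\ell=\log\log t,\qquad S(t)=\ell^{-1}\log t.$$

The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $k$, $\sigma$ and the constants of 2.1.

2.1. *Functions considered.* Write $H(x)$ for the Hessian of $f$ and $D_s(x)$ for the vector with coordinates $\partial^sf(x)/\partial(x^{(j)})^s$. Fix positive numbers $K_0,K_2,K_3,r,\rho,B$. Let $\mathcal C_0$ consist of the functions $f$ on $R^k$ for which there is a $\theta$ with $\|\theta\|\le B$ such that the following derivatives exist and satisfy

$$D_1(\theta)=0,\qquad(x-\theta)'D_1(x)\ge K_0\|x-\theta\|^2,\qquad\|H(x)\|\le K_3\qquad(x\in R^k),\tag{1}$$

$$\|D_s(x)\|\le K_2\,s!\,r^s\qquad(s\ge1,\ \|x-\theta\|<\rho).\tag{2}$$

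To exclude degenerate classes we assume

$$K_0k^{1/2}<\min(K_3,\,2K_2r^2),\qquad K_0\rho<K_2r.\tag{3}$$

The class $\mathcal C$ of III is the union of all the classes $\mathcal C_0$.

2.2. *Procedures.* A procedure chooses points of $R^k$ one at a time, using the earlier observations and possibly an independent randomization. At each chosen point it observes the value of $f$ plus an error. After $t$ observations it gives an estimate $X_t$. The number of distinct points used up to then is $M_t$, and bounds on $M_t$ are required to hold surely.

Our upper bounds hold whenever each error, given the past, has mean zero and variance at most $\sigma^2$. Our lower bounds are for independent $N(0,\sigma^2)$ errors with $\sigma>0$. For such errors put

$$\mathcal R(t,M)=\inf\ \sup_{f\in\mathcal C_0}E\|X_t-\theta\|^2,$$

where the infimum is over the procedures with $M_t\le M$.

2.3. *Theorem. Let $k_1=4\binom{k+3}{3}$. For all sufficiently large $t$,*

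$$cM^2t^{-1+k/(M-k\ell/3)}\le\mathcal R(t,M)\le CM^2t^{-1+k/(M-k_1\ell)}\qquad\text{if}\quad2k_1\ell\le M\le\log t,\tag{1}$$

$$c\,t^{-1}\log^2t\le\mathcal R(t,M)\le C\,t^{-1}\log^2t\qquad\text{if}\quad M\ge\log t.\tag{2}$$

When $M^2\ge\ell\log t$, both exponents in (1) equal $-1+k/M+O(1/\log t)$. This gives formula (1) of the Summary.

2.4. *Theorem. Let $a,\beta>0$ and consider the requirements*

$$M_t\le\beta S(t)\quad\text{for all large }t,\tag{1}$$

$$E\|X_t-\theta\|^2=o(t^{-1}\log^{2+a}t)\quad\text{for every }f\in\mathcal C.\tag{2}$$

*(i) If $\beta>k/a$, both are met by a sequence of procedures, one for each $t$.*

*(ii) If $\beta<k/a$ and the errors are normal, then for any sequence of procedures satisfying (1), each class $\mathcal C_0$ contains an $f$ with $\limsup t\,(\log t)^{-2-a}E\|X_t-\theta\|^2=\infty$.*

*(iii) If $\beta>2k/a$, both are met by one procedure which does not depend on $t$.*

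2.5. *Theorem. Let $y,x_1,\dots,x_M\in R^k$ have norms at most $\frac12$, let $v_1,\dots,v_M\in R^k$, and let $V\ge\max(M,\sum\|v_i\|)$. Suppose that*

$$\Big\|\nabla g(y)-\sum_{i=1}^Mv_ig(x_i)\Big\|\le\delta\sup_U|g|\tag{1}$$

*for every bounded holomorphic function $g$ on the unit polydisc $U$. Then, with $c$ depending only on $k$,*

$$\delta^k\ge c^M\prod_{i=1}^M\max(\|x_i-y\|,\ M/V).\tag{2}$$

2.6. *Remark.* The case $a=1$ of 2.4 is the speed of III. The threshold $kS(t)$ is asymptotically equal to the number $2km_n$ of points in the last stage of that procedure.

Theorem 2.5 shows that no arrangement of points is essentially better than the coordinate cross of III. A cross of radius $d\le\frac12$ about $y=0$, with $M$ points, admits $V=M/d$ and $\delta^k\le(Cd)^M$ (see 3.8 and 3.9). By (2.5.2), every formula with the same $M$ and $V$ has $\delta^k\ge(cd)^M$.

In the procedure which proves the upper bounds of 2.3, replications are made consecutively. That theorem therefore remains true if $M$ counts the settings of the argument, with returns to an old point counted again.

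We have not determined the best coefficient of $\ell$ in (2.3.1), nor whether the factor 2 in 2.4(iii) is needed.

2.7. *Remark.* Earlier results on this problem count observations or stages. For finite smoothness these include I and the optimal rates of Polyak and Tsybakov (1990). The sharp dependence on $k$ is in Zhang et al. (2026) and Loginov et al. (2026), and the latter also bound the number of stages. Infinitely smooth functions are treated in III and by Bach and Perchet (2016). Calandriello et al. (2022) give upper bounds on the number of distinct points for kernel methods under cumulative regret. We know of no published lower bound for $\mathcal C$ in terms of both $t$ and $M$.

Davydov and Schaback (2018) bound the error of differentiation formulas on given nodes. The least number of nodes in a formula which is exact for polynomials is a simultaneous Waring rank of monomials, for which see Carlini and Ventura (2017). Such counts do not apply to inexact formulas and do not involve $V$. For $k=1$, Theorem 2.5 is close to the power sum inequalities of Turán (1984).

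Several tools are borrowed. The argument of 3.1 is the usual proof of the inequality of Kolmogorov (1925) for conjugate functions. Gaussian priors are a standard way to handle adaptive designs (Traub, Wasilkowski and Woźniakowski, 1988). Paragraph 3.4 is a probabilistic analogue of the bound of Brent, Winograd and Wolfe (1973) for root-finding. Medians of means go back to Nemirovsky and Yudin (1983). A pilot estimate followed by a local polynomial fit is used by Belitser, Ghosal and van Zanten (2012). The differentiation rule in 3.9 is that of II.

**3. Proof.** Theorem 2.5 is proved in 3.1 and 3.2, the lower bounds in 3.3 to 3.5, and the upper bounds in 3.6 to 3.10.

3.1. *Preliminaries.* Let $\xi=\xi_0+\tau\xi_1$, where $\xi_0,\xi_1$ are standard normal vectors in $R^k$, $\tau$ is standard Cauchy, and the three are independent. We show that for unit vectors $u_i$, real $\alpha_i$ and complex $b_i$,

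$$E\Big|\sum_i\frac{\alpha_i}{b_i-\xi'u_i}\Big|^{1/2}\le C\Big(\sum_i|\alpha_i|\Big)^{1/2}\tag{1}$$

with an absolute constant. We use

$$|w|^{1/2}\le2^{1/2}\operatorname{Re}(w/\iota)^{1/2}\qquad(\operatorname{Im}w\ge0).\tag{2}$$

Condition on $\xi_0,\xi_1$ and put $p_i=\xi_1'u_i$, $q_i=b_i-\xi_0'u_i$. The sum in (1) is $\sum\lambda_i/(w_i-\tau)$, where $\lambda_i=\alpha_i/p_i$ and $w_i=q_i/p_i$. Split it into four parts according to the signs of $\lambda_i$ and $\operatorname{Im}w_i$. After a change of sign and a conjugation if necessary, each nonzero part $\varphi(\tau)$ has $\lambda_i\ge0$ and $\operatorname{Im}w_i\le0$.

Such a $\varphi$ maps the upper half-plane into itself, so $\operatorname{Re}(\varphi/\iota)^{1/2}$ is positive and harmonic there. The Poisson integral of its boundary values does not exceed it. By (2),

$$E_\tau|\varphi(\tau)|^{1/2}\le(2|\varphi(\iota)|)^{1/2}\le\Big(2\sum_i|\alpha_i|\,(p_i^2+|q_i|^2)^{-1/2}\Big)^{1/2}.$$

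The vector $(p_i,\operatorname{Re}q_i)$ is normal with unit covariance matrix, so the reciprocal of its norm has bounded expectation. Jensen's inequality gives (1).

3.2. *Proof of Theorem 2.5.* Constants in this paragraph depend only on $k$. Write $x_i-y=d_iu_i$ with $\|u_i\|=1$ and $0\le d_i\le1$, and put $\eta=M/V\le1$. For $\xi\in R^k$ and complex $z$ define

$$a_i=d_i\,\xi'u_i,\qquad W(z)=\sum_{i=1}^M\frac{zd_i}{z-a_i}\,v_iu_i',\qquad F(z)=\det(I-W(z)).$$

Each $v_iu_i'$ has rank at most one, so the determinant is an affine function of the coefficient of each of them. Hence

$$P(z)=F(z)\prod_{i=1}^M(z-a_i)$$

is a polynomial. That each factor is needed only once, and not $k$ times, is the source of the exponent $k$ in (2.5.2).

We first choose $\xi$. Let $z_0=\iota b/V$ with $0<b\le\frac12$. Let $\omega$ be the harmonic measure at $z_0$ of the half-disc $\{|z|<\eta,\ \operatorname{Im}z>0\}$. Take $\xi$ random as in 3.1. Applying (3.1.1) to the entries of $W(z)/z$ gives

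$$E\|W(z)\|^{1/2}\le C(V|z|)^{1/2}\qquad(z\ne0).$$

By (3.1.2), $\int|z|^{1/2}d\omega\le(2b/V)^{1/2}$. Given $\tau$ and $\xi_1$, the variable $\xi'u_i$ is normal with variance one, so $E\log^+|\xi'u_i|^{-1}\le C$. By Markov's inequality we can fix $b$ small and $C_0\ge1$ large so that each of the relations

$$\|\xi\|\le C_0,\qquad\sum_i\log^+|\xi'u_i|^{-1}\le C_0M,\qquad\|W(z_0)\|\le\tfrac12,\qquad\int\|W\|^{1/2}d\omega\le C_0\tag{1}$$

has probability greater than $\frac34$. Fix a $\xi$ which satisfies all four.

To bound $P$ from above, let $|z|=4k^{1/2}C_0$ and consider

$$g_j(x)=\frac{z\,(x-y)^{(j)}}{z-\xi'(x-y)}.$$

We have $|g_j|\le3$ on $U$, and $\nabla g_j(y)-\sum v_ig_j(x_i)$ is the $j$th column of $I-W(z)$. Hadamard's inequality and (2.5.1) give $|F(z)|\le(3\delta)^k$. By the maximum principle,

$$|P(z)|\le C^M\delta^k\qquad(|z|\le1).\tag{2}$$

To bound $P$ from below, note that $\log|P|$ is subharmonic. Also $\int\log|z-a|\,d\omega=\log|z_0-a|$ for real $a$, by monotone convergence from the same identity for $a-\iota\epsilon$. Therefore $\log|F(z_0)|\le\int\log|F|\,d\omega$. Here $|F(z_0)|\ge2^{-k}$ by (1), and

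$$\log|F|\le k\log(1+\|W\|)\le k\|W\|^{1/2}.$$

Let $\Gamma$ be the arc $|z|=\eta$, $\pi/4\le\arg z\le3\pi/4$. Using the last relation of (1) on the rest of the boundary, we obtain

$$-k\log2\le\omega(\Gamma)\max_\Gamma\log|F|+kC_0.$$

By reflection, the density of $\omega$ on the semicircle is the difference of the Poisson kernels of the disc at $z_0$ and $\bar z_0$. With respect to $\phi=\arg z$ it is at least $c\,\eta^{-1}|z_0|\sin\phi$. Thus $\omega(\Gamma)\ge c/M$, and some $z\in\Gamma$ has $|F(z)|\ge e^{-CM}$. Since the $a_i$ are real, this $z$ satisfies

$$2^{1/2}|z-a_i|\ge\max(\eta,|a_i|)\ge\max(\eta,d_i)\min(1,|\xi'u_i|).$$

By (1), $|P(z)|\ge c^M\prod\max(\eta,d_i)$. Comparison with (2) proves the theorem.

3.3. *A prior distribution.* Choose $\kappa>K_0$ so that (2.1.3) holds with $\kappa$ in place of $K_0$. Put $L=B+\rho+1$ and $A=4(L+r^{-1})$. Let $\chi$ be infinitely differentiable, with $0\le\chi\le1$, $\chi(x)=1$ for $\|x\|\le L$, and $\chi(x)=0$ for $\|x\|\ge2L$. With independent standard normal $\gamma_\alpha$, indexed by the multi-indices $\alpha$, put

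$$G(w)=\sum_\alpha\gamma_\alpha w^\alpha,\qquad f(x)=\tfrac12\kappa\|x\|^2+\lambda\chi(x)G(x/A).$$

The event $\Omega=\{\sum|\gamma_\alpha|(3/4)^{|\alpha|}\le4^{k+1}\}$ has probability at least $\frac34$. On $\Omega$, Cauchy's inequalities bound the pure derivatives of order $s$ of $G(x/A)$ by $4^{k+1}s!\,r^s$ for $\|x\|\le2L$. They also bound the gradient and Hessian of $\chi(x)G(x/A)$ on $R^k$ by a constant. So we can fix $\lambda>0$ such that on $\Omega$ we have $H\ge K_0I$ and $f\in\mathcal C_0$. This prior does not depend on $t$ or $M$.

Consider a procedure with $M_t\le M$. Let $x_1,\dots,x_M$ be its distinct points in order of appearance, and let $n_i$ be the number of observations at $x_i$. If there are fewer than $M$ points, complete the list by points where $\chi=0$. We use two kinds of $\sigma$-fields:

- $\mathcal G$ is generated by the randomization and the $t$ observations.
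- $\mathcal F_n$ is generated by the randomization, all the errors, and the exact values $f(x_1),\dots,f(x_n)$.

The point $x_{n+1}$ is $\mathcal F_n$-measurable. Given either field, $G$ is Gaussian, with the covariance it would have if the design had been fixed in advance. This follows by conditioning on one value at a time, since each point is determined by the preceding information.

Let $y$ be measurable with respect to the field in question, and restrict attention to the event $\|y\|\le B+1$. Let $\delta^2$ be the trace of the conditional covariance matrix of $\nabla G(y/A)$. Some coordinate of $D_1(y)=\kappa y+\lambda A^{-1}\nabla G(y/A)$ is conditionally normal with standard deviation at least $c\delta$. On $\Omega$ we have $\|D_1(y)\|\le K_3\|y-\theta\|$. Hence, for $u>0$,

$$\Pr(\Omega,\ \|y-\theta\|\le u\mid\cdot\,)\le Cu/\delta.\tag{1}$$

The number $\delta^2$ is the mean square error of the best linear predictor for the fixed design. So there are $v_i\in R^k$, with $v_i=0$ where $\chi(x_i)=0$, such that

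$$\delta^2=\sum_\alpha\Big\|(\nabla w^\alpha)(y/A)-\sum_iv_i(x_i/A)^\alpha\Big\|^2+\sum_{\chi(x_i)>0}\frac{\sigma^2\|v_i\|^2}{\lambda^2\chi^2(x_i)\,n_i}.\tag{2}$$

For $\mathcal F_n$, only $i\le n$ occur and the last sum is absent. The Taylor coefficients of a bounded holomorphic $g$ satisfy $\sum|g_\alpha|^2\le\sup_U|g|^2$. By the Schwarz inequality, (2.5.1) holds for the points $y/A$ and $x_i/A$. Here each $x_i$ with $\chi(x_i)=0$ may be replaced by a point of norm $2L$, whose distance from $y$ exceeds one. With $d_i=\min(1,\|x_i-y\|)$, Theorem 2.5 gives

$$\delta^k\ge c^n\prod_{i\le n}d_i\qquad\text{for }\mathcal F_n.\tag{3}$$

For $n=0$ this is immediate from (2).

For $\mathcal G$, (2) and $\sum n_i=t$ give $\sum\|v_i\|\le\lambda\sigma^{-1}t^{1/2}\delta$. Put $V=C_1t^{1/2}\delta$, where $C_1=2(1+\lambda/\sigma)$. The function $g(w)=\sin[\frac12(\log t)(w-y/A)^{(1)}]$ is bounded by $t^{1/2}$ on $U$ and by 1 at real points. Inserting it in (2.5.1), we get

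$$V\ge\log t.\tag{4}$$

So Theorem 2.5 applies with this $V$ when $M\le\log t$, and then

$$\delta^k\ge c^M\prod_{i\le M}\max(d_i,\ M/V)\qquad\text{for }\mathcal G.\tag{5}$$

3.4. *The first points are far from $\theta$.* Put $q=1+1/k$ and $\epsilon_n=\exp[-b(q^n-1)]$, where $b\ge k\log2$. Then

$$\epsilon_{n+1}\le\tfrac12\epsilon_n,\qquad\epsilon_{n+1}^k=e^{-b(n+1)}\prod_{i=1}^n\epsilon_i.\tag{1}$$

Suppose that $\Omega$ occurs and that $n+1$ is the first index with $\|x_{n+1}-\theta\|<\epsilon_{n+1}$. Then the $\mathcal F_n$-measurable event

$$\|x_{n+1}\|\le B+1,\qquad\|x_{n+1}-x_i\|\ge\epsilon_i/2\quad(i\le n)$$

occurs. On this event apply (3.3.1) and (3.3.3) with $y=x_{n+1}$. By (1), the probability of our supposition is at most $C[(2/c)^ne^{-b(n+1)}]^{1/k}$. Summing over $n\ge0$ and fixing $b$ large, we obtain

$$\Pr(\Omega,\ \|x_i-\theta\|<\epsilon_i\text{ for some }i)\le\tfrac14.\tag{2}$$

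3.5. *The lower bounds.* Let $y$ be the projection of $X_t$ on the ball $\|x\|\le B$, and condition on $\mathcal G$. On $\Omega$, $\|y-\theta\|\le\|X_t-\theta\|$. By (3.3.4), $\delta\ge ct^{-1/2}\log t$ for every $M$. With (3.3.1) this gives the lower bound in (2.3.2).

Now let $k\ell\le M\le\log t$, with $t$ large. Put

$$J=\lfloor k\ell/2\rfloor,\qquad\mu=M-k\ell/3,\qquad\Lambda=t^{k/(2\mu)},\qquad\delta_0=c_0Mt^{-1/2}\Lambda,$$

where $c_0\le1/C_1$ is to be chosen. We claim that

$$d_i\ge\epsilon_i/2\ \text{ for all }i\le J\qquad\text{implies}\qquad\delta>\delta_0.\tag{1}$$

We have $q^J\le(\log t)^{1/2}\le(2M\log\Lambda)^{1/2}$. Hence, by (3.4.1),

$$-\log\prod_{i\le J}\epsilon_i\le bkq^{J+1}\le2bk(2M\log\Lambda)^{1/2}\le\log\Lambda+2b^2k^2M.$$

If (1) fails, then $M/V\ge(C_1c_0\Lambda)^{-1}$. In (3.3.5) use $d_i$ for $i\le J$ and $M/V$ for $i>J$. Since $t^{-k/2}=\Lambda^{-\mu}$,

$$M^k\Lambda^{k-\mu}\ge\delta^k\ge c^M\Lambda^{-1}(C_1c_0\Lambda)^{-(M-J)},$$

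with $c$ independent of $c_0$. For large $t$ we have $\mu\ge M-J+k+1$. Also $\Lambda\ge1$ and $M-J\ge M/2$. It follows that $M^k\ge c^M(C_1c_0)^{-M/2}$. This is false for every $M\ge1$ when $c_0$ is small enough, and (1) is proved.

Let $u=c_1\delta_0$, with the constant $c_1$ so small that the right side of (3.3.1) is at most $\frac14$ whenever $\delta>\delta_0$. We have $u=t^{-1/2+o(1)}$ uniformly in $M$, while $\epsilon_J\ge\exp(-b\log^{1/2}t)$. So $u\le\epsilon_J/2$ for large $t$.

If $\Omega$ occurs and $\|y-\theta\|\le u$, then either the event in (3.4.2) occurs or, by (1), $\delta>\delta_0$. Each of the two cases has probability at most $\frac14$. Therefore

$$\Pr\big(\Omega,\ \|X_t-\theta\|^2\ge cM^2t^{-1+k/\mu}\big)\ge\tfrac14,\tag{2}$$

which gives the lower bound in (2.3.1).

For 2.4(ii) take $M=\lfloor\beta S(t)\rfloor$. Then $M^2t^{k/\mu}\ge(\log t)^{2+k/\beta-o(1)}$, and $k/\beta>a$. The prior is the same for all $t$. By Fatou's lemma there is an $f$, arising from a point of $\Omega$, for which the probability of the inequality in (2) has a positive upper limit. This $f$ has the required property.

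3.6. *Local polynomials.* All derivatives of $f\in\mathcal C_0$, the mixed ones included, exist for $\|x-\theta\|<\rho/2$. Those of each fixed order are bounded there uniformly in $f$. To see this, multiply $f-f(\theta)$ by a smooth function which equals one on this ball and is supported in $\|x-\theta\|<\rho$. By (2.1.2) the product has bounded pure derivatives of every order. Its Fourier transform therefore decreases faster than any power, which proves the assertion. By (2.1.1), $H(\theta)\ge K_0I$.

Fix a set $N_p$ of $\binom{k+p}{p}$ points in the unit ball on which interpolation by polynomials of degree at most $p$ is uniquely solvable. Let $Q$ interpolate, on $x+hN_p$, values which differ from those of $f$ by at most $\gamma$. If $\|x-\theta\|+h<\rho/2$, comparison with the Taylor polynomial gives, on the ball of radius $h$ about $x$,

$$\|\nabla Q-D_1\|\le C_p(\gamma+h^{p+1})h^{-1},\qquad\|\nabla^2Q-H\|\le C_p(\gamma+h^{p+1})h^{-2}.\tag{1}$$

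For arbitrary $x$, comparison with the linear Taylor polynomial gives

$$\|\nabla Q(x)-D_1(x)\|\le C_p(\gamma+h^2)h^{-1}.\tag{2}$$

To estimate a value of $f$ from $n$ observations, form $b\le n$ blocks of size $\lfloor n/b\rfloor$ and take a median of the block means. By Chebyshev's inequality, each block mean errs by more than $C(b/n)^{1/2}$ with conditional probability at most $(2e)^{-2}$. Thus

$$\Pr\big(\text{the median errs by more than }C(b/n)^{1/2}\big)\le2^b(2e)^{-b}=e^{-b}.\tag{3}$$

3.7. *The pilot estimate.* For large $T$ put $h=T^{-1/10}$ and $\ell_T=\log\log T$. By a fit at $x$ we mean the cubic $Q$ of 3.6 on $x+hN_3$, each value being estimated with $n=\lceil T^{9/10}\rceil$ and $b=\lceil\log^2T\rceil$.

Start from $x=0$ and make a new fit at every step. First take $\lceil\ell_T\rceil$ steps

$$x\mapsto x-\ell_T^{-1/2}\nabla Q(x),$$

and then $\lceil2\ell_T\rceil$ steps

$$x\mapsto x-[\nabla^2Q(x)]^{-1}\nabla Q(x),$$

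omitting a step if the matrix is singular. Let $X$ be the projection of the result on the ball $\|x\|\le\ell_T$, and make one more fit at $X$. No constant of the class has been used. There are at most $T/4$ observations, made at no more than

$$M_0=(3\ell_T+3)\tbinom{k+3}{3}$$

points.

By (3.6.3), outside an event of probability $O(\ell_T\exp(-\log^2T))$ all estimated values err by at most $h^4$. Assume that they do. By (2.1.1) and (3.6.2), a step of the first kind changes the distance $\Delta=\|x-\theta\|$ to at most

$$(1-\tfrac12K_0\ell_T^{-1/2})\Delta+Ch\,\ell_T^{-1/2}.$$

These steps therefore end with $\Delta=o(1)$. By (3.6.1), a step of the second kind then changes $\Delta$ to at most $C(\Delta^2+h^2\Delta+h^3)\le C'(\Delta^2+h^3)$. After $j$ such steps, $\Delta\le C\max(2^{-2^j},h^3)$. Hence, for large $T$ and uniformly on $\mathcal C_0$,

$$\|X-\theta\|\le Ch^3.\tag{1}$$

3.8. *The last step.* Nodes $u_i\in[-1,1]$ and nonzero weights $w_i$ form a rule of order $s\ge2$ if $\sum w_i\pi(u_i)=\pi'(0)$ for every polynomial $\pi$ of degree less than $s$. Put $w=\sum|w_i|$. Given $d\le\rho/2$, make $\lceil t|w_i|/(16kw)\rceil$ observations at each point $X+du_ie_j$. For the rules below these are at most $t/8$ observations in all. Let $\bar y_{ij}$ be their means, and put $Y^{(j)}=d^{-1}\sum_iw_i\bar y_{ij}$.

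Suppose $\|X-\theta\|<\rho/2$. By (2.1.2) and Taylor's formula, the bias of $Y^{(j)}$ is at most $K_2wd^{-1}(rd)^s$. Its variance is at most $16k\sigma^2w^2/(td^2)$. Thus, conditionally on the past,

$$E\|Y-D_1(X)\|^2\le Cw^2d^{-2}\,[\,t^{-1}+(rd)^{2s}\,].\tag{1}$$

Given a polynomial $Q$, let $X_t$ minimize the norm of

$$\Psi(x)=Y+\nabla Q(x)-\nabla Q(X)$$

on the ball $\|x-X\|\le h$. Suppose that (3.7.1) holds and that $\|\nabla^2Q-H\|\le\zeta=o(1)$ on this ball. For large $T$ the ball contains $\theta$, and $\nabla^2Q\ge\frac12K_0I$ on it. Consequently

$$\tfrac12K_0\|X_t-\theta\|\le\|\Psi(X_t)-\Psi(\theta)\|\le2\|\Psi(\theta)\|\le2\|Y-D_1(X)\|+C\zeta h^3.\tag{2}$$

In all cases $\|X_t\|\le\ell_T+1$. So the exceptional event of 3.7 contributes $o(t^{-1})$ to the mean square error, provided $t$ is at most a fixed power of $T$.

3.9. *The upper bounds for given $t$.* Take $T=t$, and let $Q$ be the last fit of 3.7. Then $\zeta\le Ch^2$, so that $\zeta h^3\le Ct^{-1/2}$. Observations which are not needed are made at the current point. Put

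$$u_i=\cos\frac{(m-i)\pi}{2m-1},\qquad w_i=\frac{(-1)^{i-1}(1-\frac12\delta_{im})}{(2m-1)\,u_i^2}\qquad(i=1,\dots,m),$$

where $\delta_{im}$ is 1 for $i=m$ and 0 otherwise. By Theorem 5.1 of II, restated in 2.4 and 2.5 of III, the nodes $\pm u_i$ with the weights $\pm w_i$ form a rule of order $s=2m+1$, and $\sum u_i^{-2}=2m(m-1)+1$. Hence $w=2m-1$.

For 2.3 take $m=\lfloor(M-M_0)/(2k)\rfloor$ and $d=\min(\rho/2,1/r)\,t^{-1/(2s)}$. At most $M$ points are used, and (3.8.1) and (3.8.2) give

$$E\|X_t-\theta\|^2\le Cm^2t^{-1+1/s}.$$

Since $ks\ge M-M_0-k\ge M-k_1\ell$ for large $t$, the upper bound in (2.3.1) follows. The choice $M=\lfloor\log t\rfloor$ gives the one in (2.3.2).

For 2.4(i) choose $\alpha\in(0,a)$ and $\beta'$ with $k/\alpha<\beta'<\beta$. Take $m=\lceil\beta'S(t)/(2k)\rceil$ and $d=(\log t)^{-\alpha/2}$. The procedure now involves no constants of the class, and $2km+M_0\le\beta S(t)$ for large $t$. For each $f\in\mathcal C$ and large $t$ we have $d\le\rho/2$ and

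$$(rd)^{2s}\le t^{-\alpha\beta'/k+o(1)}\le t^{-1}.$$

So the mean square error is $O(t^{-1}\log^{2+\alpha}t)$.

3.10. *Completion of the proof.* It remains to prove 2.4(iii), for which we need nested rules. Choose $\alpha\in(0,a)$ and $\beta'$ with $k/\alpha<\beta'<\beta/2$, and a large integer $\nu$. Constants may now also depend on these numbers and on $f$.

Fix distinct $\omega_1,\dots,\omega_{\nu^2}$ in $(-1,1)$, and let $\mathsf T_m$ be the Chebyshev polynomial of degree $m\ge2$. For $n\le\nu^2$ take as nodes the $nm$ zeros of $\prod_{j\le n}(\mathsf T_m-\omega_j)$. They have the form $\cos\phi_i$, with $n$ of the angles $\phi_i$ in each of the $m$ equal subintervals of $(0,\pi)$. For $0\le\phi\le\pi$ the Lagrange polynomials satisfy

$$|L_i(\cos\phi)|\le C\,\frac{|\cos m\phi-\cos m\phi_i|\,\sin\phi_i}{m\,|\cos\phi-\cos\phi_i|}\le C\min\Big(1,\frac1{m|\phi-\phi_i|}\Big),$$

because $|\cos\phi-\cos\phi_i|\ge\pi^{-1}|\phi-\phi_i|\sin\phi_i$. Hence $\sum|L_i|\le C\log m$ on $[-1,1]$. The weights $w_i=L_i'(0)$, with zero weights discarded, give a rule of order $nm$. Bernstein's inequality, applied to $\sum(\operatorname{sign}w_i)L_i$, gives

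$$w\le Cm\log m.\tag{1}$$

Divide time into epochs $(T,T^\nu]$, where $T=2^{\nu^j}$ and $j$ runs through all large integers. Before the first epoch, observe at the origin. Begin each epoch with the pilot of 3.7, and put

$$m=\lceil\beta'S(T)/(k\nu)\rceil,\qquad d=(\log T)^{-\alpha/2}.$$

For each power $t$ of 2 in the epoch, use the period $(t/2,t]$ as follows.

- Spend at most $t/8$ observations, divided equally, on $X+hN_{5\nu}$. Estimate the values with $\lceil\log^2t\rceil$ blocks, and form the interpolating polynomial $Q$ of degree $5\nu$.
- Form $Y$ as in 3.8, using the rule above with $n=\lceil\nu\log t/\log T\rceil$.
- Make the remaining observations at the current point. Compute $X_t$ as in 3.8, and keep this estimate until the next power of 2.

We have $h^{5\nu+1}\le t^{-1/2}$. By (3.6.1) and (3.6.3), outside an event of probability $o(t^{-2})$,

$$\zeta\le Ct^{-1/2}h^{-2}\log t=o(1),\qquad\zeta h^3=o(t^{-1/2}).$$

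Also $(rd)^{2nm}\le t^{-\alpha\beta'/k+o(1)}\le t^{-1}$, and $w\le C\log t$ by (1). So (3.8.1) and (3.8.2) give the mean square error $O(t^{-1}\log^{2+\alpha}t)$ for powers of 2, and hence for all $t$.

Up to time $t$ the current epoch has used at most $(1+\nu^{-1}+o(1))\beta'S(t)$ points, because the sets of nodes increase with $n$. The same bound applies to each earlier epoch at its end, and $S(T^{1/\nu})/S(T)\to1/\nu$. Summing over the epochs,

$$M_t\le\big(1+\nu^{-1}+o(1)\big)\Big(1+\frac{\nu}{\nu-1}\Big)\beta'S(t).$$

Since $2\beta'<\beta$, a sufficiently large $\nu$ gives (2.4.1). This proves 2.4(iii).
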